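# The Complexity of Static Distributed Controller Design on Networks of Bounded Treewidth, with and without Sparse Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers static distributed stabilization and $H_\infty$ control when the plant and the gain are sparse with respect to one graph and the agents have bounded order. Suppose that the graph has bounded treewidth, and that the design inequality has a solution whose norms and inverse margins are at most $R$. If the Lyapunov matrix must share the sparsity pattern, we find a solution in time polynomial in $R$ and the number of agents. If the Lyapunov matrix is unrestricted, we find a feasible gain in polynomial time for each fixed $R$. Neither algorithm needs an initial stabilizing gain or a degree bound. Unless P = NP, the first running time cannot be made polynomial in $\log R$, the second cannot be made polynomial in $R$, and neither $H_\infty$ result extends to a minor-closed graph class of unbounded treewidth.

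## I. Introduction

A static distributed controller computes each input from the states of neighboring agents. Without this constraint, state feedback design is a linear matrix inequality (LMI). With it, the problem is nonconvex. Exact methods exist for special plants, such as positive [2] or symmetric [3] ones, and for dynamic controllers under quadratic invariance [4]. Otherwise one usually accepts a block-diagonal Lyapunov matrix [5], [6]; Lee [7] characterizes when the usual change of variables is convex. Truncated centralized gains are nearly optimal for a large communication radius [8], but this does not settle design on a prescribed graph. On the negative side, static output feedback stabilization is now known to be NP-hard [9]–[11].

Watanabe, Fushimi, and Sakurama [1] proposed giving the Lyapunov matrix the sparsity pattern of the gain. On chordal graphs they characterized the resulting gains by a nonlinear matrix inequality, which they then restricted to LMIs. Two questions remain. Can their problem be solved without a conservative restriction? And does a sparse Lyapunov matrix make design easier than the original problem?

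We answer both questions for plants that share the sparsity pattern and have $N$ agents of bounded order. Below, $R$ bounds the data and the norms and inverse margins of some solution. The contributions are as follows.

a) On graphs of bounded treewidth, the problem of [1] is solved globally in time polynomial in $N$ and $R$ (Theorem 2). These graphs include trees, rings, wheels, and chordal graphs with bounded cliques.

b) On the same graphs, the original problem, with an unrestricted Lyapunov matrix, is solved in polynomial time for fixed $R$ (Theorem 3). Hence the best $H_\infty$ norm under fixed bounds on the gain and the stability radius can be matched to any fixed accuracy in polynomial time (Corollary 1).

c) Three hardness results delimit a) and b) (Theorem 4). Unless P = NP, sparsity of the Lyapunov matrix makes the dependence on $R$ strictly better. Moreover, bounded treewidth is exactly the boundary of tractable $H_\infty$ design at fixed $R$ among minor-closed classes (Corollary 2).

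Treewidth was used in distributed control by Fazelnia et al. [12] to bound the rank of a semidefinite relaxation, which need not be exact. The closest algorithmic work is that of Bienstock and Muñoz [13], who discretize systems of local polynomial constraints over tree decompositions. Here the constraint is spectral and involves the whole network. We also borrow state trimming [14], the computation of inertia along a tree decomposition [15], and finite-step Lyapunov conditions [16]. Our reductions place different constraints at different frequencies, as do those of [10], [11]. In addition, they must keep the plant sparse, and in two cases its Lyapunov matrix.

Section II states the problems, and Section III collects the tools. Section IV contains the main results, and Section V concludes. The hardness proofs are in the Appendix.

*Notations.* Vector and matrix norms are Euclidean and spectral. We write $\mathrm{He}(X)=X+X^*$ and $\mathrm i=\sqrt{-1}$, and $X/X_{11}$ is a Schur complement. Algorithms are deterministic. Running times count bit operations, up to a factor polynomial in the input length.

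## II. Problem statement

### A. Target system

Let $\mathcal G$ be an undirected graph on $N\ge2$ agents. Consider

$$\dot x=Ax+Bu+B_ww,\qquad y=Cx+Du+D_ww,\qquad u=Kx .$$

Each of $x,u,w,y$ is partitioned among the agents into pieces of dimension at most $d$, possibly zero. Let $\mathcal S$ be the set of matrices partitioned by agents whose $(j,l)$ block vanishes whenever $j\ne l$ are nonadjacent.

**Assumption 1.** The six plant matrices are rational and belong to $\mathcal S$.

Thus $\mathcal G$ contains the physical links as well as the communication links. This assumption is not made in [1], and it is in force throughout. With $\mathrm{tw}$ the treewidth of $\mathcal G$, put

$$n=Nd,\qquad \kappa=d(\mathrm{tw}+1).$$

### B. Target problem

Let $A_K=A+BK$, $C_K=C+DK$, and $T_K(s)=C_K(sI-A_K)^{-1}B_w+D_w$. For rational $\gamma>0$, define

$$\mathcal B_\gamma(K,P)=\begin{bmatrix}\mathrm{He}(PA_K)&PB_w&C_K^\top\\ B_w^\top P&-\gamma I&D_w^\top\\ C_K&D_w&-\gamma I\end{bmatrix}.$$

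**Problem 1** ([1]). Find $K\in\mathcal S$ and $P\in\mathcal S$ with $P\succ0$ and $\mathcal B_\gamma(K,P)\prec0$.

**Problem 2.** Find $K\in\mathcal S$ such that $\mathcal B_\gamma(K,P)\prec0$ for some $P\succ0$.

By the bounded real lemma [17], Problem 2 asks precisely that $A_K$ be Hurwitz and $\|T_K\|_\infty<\gamma$. Stabilization is the case where $w$ and $y$ are absent, and we then set $\gamma=1$.

For an integer $R\ge2$, call a solution $(K,P)$ **$R$-conditioned** if $K$ and the plant matrices have norm at most $R$, and

$$R^{-1}\le\gamma\le R,\qquad R^{-1}I\preceq P\preceq RI,\qquad \mathcal B_\gamma(K,P)\preceq-R^{-1}I .$$

Every solution is $R$-conditioned for all large $R$.

**Remark 1.** In exact arithmetic, Methods 1 and 2 of [1] do not reach overlapping Lyapunov functions. In the notation of [1], $E$ stacks the restrictions $E_k$ to the cliques, $M$ is the orthogonal projector onto $\ker E^\top$, and $\tilde Q=\mathrm{blkdiag}(\tilde Q_k)$.

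Method 1 implies $\tilde QM+M\tilde Q\succeq0$. This quadratic form vanishes on $\operatorname{Im}E$, so $M\tilde QE=0$. Hence $\tilde Q_kE_k=E_kX$ for a single matrix $X$. Together with symmetry, this forces the $(j,l)$ block of $\tilde Q_k$ to vanish unless $j$ and $l$ lie in exactly the same cliques. So $P=E^\top\tilde Q^{-1}E$ is block diagonal once such agents are merged.

The quadratic form in Method 2 vanishes on $\ker E^\top$, so its strict LMI is infeasible when cliques overlap. Method 3 has no stability guarantee, as [1] notes.

## III. Preliminaries

*a) Tree decompositions.* A tree decomposition is a tree of sets of agents, called bags. Every agent and every edge lies in a bag, and the bags containing any given agent form a subtree. The treewidth is the least possible maximum bag size, minus one.

By [18], a decomposition with bags of size at most $2(\mathrm{tw}+1)$ can be found in time $2^{O(\mathrm{tw})}N^{O(1)}$. After removing redundant bags and duplicating others, we may assume that it is rooted and has $q=O(N)$ bags, each with at most two children. We assign each agent and each edge to one bag containing it.

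*b) The phase of a matrix.* For $\eta>0$, let $\mathcal A_\eta$ consist of the complex square matrices with $\mathrm{He}(X)\succeq2\eta I$. Their eigenvalues have positive real parts. Define

$$\varphi(X)=\sum_j\arg\lambda_j(X),\qquad \arg\lambda_j\in(-\pi/2,\pi/2).$$

An empty matrix has phase zero.

**Lemma 1.** Let $X,X'\in\mathcal A_\eta$ have the same size.

1. $\|X^{-1}\|\le1/\eta$. Every principal submatrix $X_{11}$ and its complement $X/X_{11}$ belong to $\mathcal A_\eta$.
2. $\varphi(X)=\varphi(X_{11})+\varphi(X/X_{11})$.
3. $|\varphi(X)-\varphi(X')|\le\eta^{-1}\sum_{j,l}|X_{jl}-X'_{jl}|$.

*Proof.* Item 1 follows from $\operatorname{Re}v^*Xv\ge\eta|v|^2$. For the Schur complement, take $v=(-X_{11}^{-1}X_{12}v_2,v_2)$.

The two sides of item 2 are continuous on a convex set and vanish at $\eta I$. They agree modulo $2\pi$ by the determinant formula, so they are equal.

Along the segment $X_t$ from $X$ to $X'$, the derivative of $\varphi$ is $\operatorname{Im}\operatorname{tr}(X_t^{-1}(X'-X))$. This gives item 3. ∎

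*c) A quantitative Finsler lemma.*

**Lemma 2.** Let $L\ge2$ and $W=W^\top$. Suppose that

$$\|W\|\le L,\qquad \Gamma\Gamma^\top\succeq L^{-2}I,\qquad v^\top Wv\ge|v|^2/L\ \text{ on }\ker\Gamma. \tag{1}$$

Then $W+4L^6\Gamma^\top\Gamma\succeq I/(2L)$.

*Proof.* Write $v=v_0+v_1$ with $v_0\in\ker\Gamma$ and $v_1\perp\ker\Gamma$. The form is at least

$$|v_0|^2/L-2L|v_0||v_1|+(4L^4-L)|v_1|^2 .$$

Now use $2L|v_0||v_1|\le|v_0|^2/(2L)+2L^3|v_1|^2$. ∎

## IV. Main results

### A. Solution to Problem 1

The product $PA_K$ can be dense even when $\mathcal G$ is a star, so $\mathcal B_\gamma$ need not decompose over small cliques. We therefore keep the factors separate.

A **local family of size $b$** is a pair $W(\theta)=W(\theta)^\top$, $\Gamma(\theta)$ of affine functions with rational coefficients and values in $\mathcal S$, subject to three conditions:

- Each agent owns at most $b$ rows and $b$ columns of each matrix.
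- Each coordinate of $\theta$ is attached to an agent $j$ or an edge $\{j,l\}$. It affects only the block $(j,j)$ in the first case, and only $(j,l)$ and $(l,j)$ in the second.
- At most $b^2$ coordinates are attached to each agent or edge.

**Theorem 1.** Consider a local family of size $b$ whose coefficients have modulus at most a given integer $L\ge2$. Suppose that (1) holds at some $\theta^*$ with entries in $[-L,L]$. Then, in time

$$(NbL)^{O(b^2(\mathrm{tw}+1)^2)},$$

one can find a rational $\theta$ such that $W(\theta)$ is positive definite on $\ker\Gamma(\theta)$.

*Proof.* Here "poly" denotes a fixed power of $NbL$.

*Step 1: a scalar objective.* Let $\Gamma$ be $r\times p$, put $\rho=2L^3$, and set

$$H(\theta)=\begin{bmatrix}W(\theta)&\rho\Gamma(\theta)^\top\\ \rho\Gamma(\theta)&-I_r\end{bmatrix}.$$

Grouped by agents, $H(\theta)$ belongs to $\mathcal S$. Choose an integer $\Lambda\le\mathrm{poly}$ that bounds the sum of the moduli of its entries on the box $\|\theta\|_\infty\le L$. Put $\sigma=1/(4L(1+\Lambda^2))$.

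By Lemma 2, the form of $H(\theta^*)$ at $(v,\rho\Gamma(\theta^*)v)$ is at least $|v|^2/(2L)$. Thus $H(\theta^*)$ has $p$ eigenvalues that are at least $2\sigma$. A rational grid of mesh $1/\mathrm{poly}$ in the box therefore contains a point $\theta^0$ at which $p$ eigenvalues are at least $\sigma$.

Put $\eta=\sigma/(2(p+r))$ and define

$$X(\theta)=\eta I+\mathrm iH(\theta)\in\mathcal A_\eta,\qquad \Phi(\theta)=\varphi(X(\theta))=\sum_j\arctan\frac{\lambda_j(H(\theta))}{\eta}.$$

Since $\arctan t\ge\pi/2-1/t$ for $t>0$,

$$\Phi(\theta^0)\ge(p-r)\pi/2-p\eta/\sigma .$$

Suppose that $W(\theta)$ is not positive definite on $\ker\Gamma(\theta)$. Then the Schur complement $W+\rho^2\Gamma^\top\Gamma$ is not positive definite, so $H(\theta)$ has at most $p-1$ positive eigenvalues. By interlacing, it has at least $r$ eigenvalues not exceeding $-1$. Hence

$$\Phi(\theta)\le(p-1-r)\frac\pi2+r\eta\le\Phi(\theta^0)-\frac\pi2+\frac12<\Phi(\theta^0)-1 .$$

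It suffices to find a grid point with $\Phi(\theta)\ge\Phi(\theta^0)-1$.

*Step 2: the effect of a subtree.* Fix a bag $t$. Let $\theta_t$ collect the coordinates assigned to its subtree. Let $H_t$ retain the blocks of $H$ assigned to that subtree and be zero elsewhere. Let $\mathcal J$ be the rows of the agents shared by $t$ and its parent, with $\mathcal J=\emptyset$ at the root. Let $\mathcal I$ be the rows of the other agents in the subtree.

The latter agents occur in no outside bag. So the rows $\mathcal I$ of $H$ and $H_t$ coincide, and they vanish outside the columns $\mathcal I\cup\mathcal J$. Consequently

$$\varphi_t=\varphi(X_{\mathcal{II}}),\qquad \Sigma_t=\mathrm i(H_t)_{\mathcal{JJ}}-X_{\mathcal{JI}}X_{\mathcal{II}}^{-1}X_{\mathcal{IJ}}$$

depend only on $\theta_t$. Moreover, $X/X_{\mathcal{II}}$ is the sum of $\Sigma_t$, padded with zeros, and a matrix independent of $\theta_t$. The entries of $\Sigma_t$ have modulus at most $\Lambda+\Lambda^2/\eta$.

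Let $\nu\le4b(\mathrm{tw}+1)$ be the largest number of rows in a bag. Define the *cell* of $\theta_t$ by rounding the real and imaginary parts of the entries of $\Sigma_t$ down to multiples of $\eta/(4q\nu^2)$. There are at most $\mathrm{poly}^{\nu^2}$ cells.

Suppose that $\theta,\theta'$ agree outside the subtree and that $\theta_t,\theta_t'$ have the same cell. Items 2 and 3 of Lemma 1 give

$$\Phi(\theta')\ge\Phi(\theta)+\varphi_t(\theta_t')-\varphi_t(\theta_t)-\frac1{2q}. \tag{2}$$

*Step 3: the algorithm.* Build a list at each bag, from the leaves upward. A candidate at $t$ consists of one member of each child's list, together with grid values for the coordinates assigned to $t$. In each occupied cell, keep one candidate whose $\varphi_t$ is within $1/(2q)$ of the largest in that cell. The root has a single cell, and its representative is the output.

To analyze this, start from $\theta^0$ and visit the bags with children before parents. When $t$ is reached, the current restrictions to its children are in their lists, so the current $\theta_t$ is a candidate. Replace it by the representative of its cell. By (2), $\Phi$ decreases by at most $1/q$. After $q$ replacements, the current point is the output and the total loss is at most one.

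Each bag is assigned $O(b^2(\mathrm{tw}+1)^2)$ coordinates, so the number of candidates is within the stated bound. For each candidate, compute $\Sigma_t$ exactly from its grid values by elimination over $\mathbb Q(\mathrm i)$. Compute $\varphi_t$ to accuracy $1/(4q)$ from the eigenvalues of $H_{\mathcal{II}}$. Both tasks take polynomial time. ∎

**Theorem 2.** If Problem 1 has an $R$-conditioned solution, then a rational solution of Problem 1 can be computed in time

$$(nR)^{O(\kappa^2)} .$$

*Proof.* Let $\theta$ collect the free entries of $K\in\mathcal S$ and $P=P^\top\in\mathcal S$. For independent vectors $v=(x',x,w,y,u,f)$, define

$$\Gamma v=(u-Kx,\ f-Ax-Bu-B_ww),$$

$$v^\top Wv=x'^\top Px'-2x^\top Pf-2y^\top(Cx+Du+D_ww)+\gamma|w|^2+\gamma|y|^2 .$$

This is a local family of size $6d$. On $\ker\Gamma$, the vectors $x'$ and $e=(x,w,y)$ are free, and

$$v^\top Wv=x'^\top Px'-e^\top\mathcal B_\gamma(K,P)e .$$

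Thus positive definiteness on $\ker\Gamma$ is exactly Problem 1.

At an $R$-conditioned solution, this form is at least $|(x',e)|^2/R$, while $|v|\le R^{O(1)}|(x',e)|$. The columns $(u,f)$ of $\Gamma$ form the matrix $\left[\begin{smallmatrix}I&0\\-B&I\end{smallmatrix}\right]$, whose inverse has norm at most $1+R$. Hence (1) holds with $L=R^{O(1)}$, and Theorem 1 applies. ∎

The output can be checked exactly, so $R$ need not be known. Doubling $R$ until the check succeeds solves every feasible instance.

### B. Solution to Problem 2

A dense $P$ cannot be included in $\theta$. We eliminate it by a test whose horizon does not depend on $N$. Put

$$h=\frac1{8R^6},\qquad \beta=1+\frac h{16R^2},$$

and let $m=O(R^8\log R)$ be the least integer with $\beta^m\ge R^2$. Along the trajectories of

$$x_{t+1}=x_t+h(A_Kx_t+B_ww_t),\qquad y_t=C_Kx_t+D_ww_t, \tag{3}$$

define a quadratic form in $(x_0,w_0,\dots,w_{m-1})$ by

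$$J_K=R|x_0|^2-R|x_m|^2+h\sum_{t=0}^{m-1}\beta^t\left(\gamma|w_t|^2-\gamma^{-1}|y_t|^2\right). \tag{4}$$

**Lemma 3.**

1. If $(K,P)$ is an $R$-conditioned solution of Problem 2, then $\|(I+hA_K)^t\|\le R$ for all $t\ge0$, and
$$J_K\ge\frac h{4R}\sum_{t=0}^{m-1}\left(|x_t|^2+|w_t|^2\right).$$
2. For any real $K$, if $J_K$ is positive definite, then $A_K$ is Hurwitz and $\|T_K\|_\infty<\gamma$.

*Proof.* 1) Write

$$V_t=x_t^\top Px_t,\quad e_t^2=|x_t|^2+|w_t|^2,\quad f_t=A_Kx_t+B_ww_t,\quad S_t=\gamma|w_t|^2-\gamma^{-1}|y_t|^2 .$$

Evaluating $\mathcal B_\gamma$ at $(x_t,w_t,y_t/\gamma)$ gives $2x_t^\top Pf_t\le S_t-e_t^2/R$. Since $|f_t|\le2R^2e_t$,

$$V_{t+1}-V_t\le hS_t-\frac hRe_t^2+4h^2R^5e_t^2=hS_t-\frac h{2R}e_t^2 .$$

For $w=0$, the sequence $V_t$ is nonincreasing, which proves the bound on the powers. Also $|x_{t+1}|\le2e_t$, so $V_{t+1}\le4Re_t^2$ and

$$\beta V_{t+1}-V_t\le hS_t-\frac h{4R}e_t^2 .$$

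Multiply by $\beta^t$ and sum. The claim follows from $V_0\le R|x_0|^2$ and $\beta^mV_m\ge R|x_m|^2$.

2) Taking $w=0$ gives $\|(I+hA_K)^m\|<1$. So the spectrum of $A_K$ lies in the disk $|1+hs|<1$, which is contained in the open left half-plane.

Let $|1+hs|=1$ and let $\hat w\ne0$ be complex. Then

$$w_t=(1+hs)^t\hat w,\qquad x_t=(sI-A_K)^{-1}B_ww_t$$

solve (3). The form $J_K$ remains positive definite on complex vectors, and its first two terms now cancel. Hence $\|T_K(s)\|<\gamma$ on the boundary of the disk. The function $T_K$ is holomorphic outside the disk, including at infinity, so the maximum principle gives $\|T_K\|_\infty<\gamma$. ∎

**Theorem 3.** If Problem 2 has an $R$-conditioned solution, then a rational gain solving Problem 2 can be computed in time

$$(nR)^{O(\kappa^2R^{17})} .$$

*Proof.* Let $\theta$ collect the free entries of $K$. Let $v$ collect $x_0,\dots,x_m$ and $u_t,w_t,y_t$ for $t<m$. Let $\Gamma v$ consist of

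$$u_t-Kx_t,\qquad x_{t+1}-x_t-h(Ax_t+Bu_t+B_ww_t),\qquad y_t-Cx_t-Du_t-D_ww_t,$$

and let $W$ be the diagonal matrix of (4). Give each agent all time copies of its own variables and equations. This is a local family of size $(4m+1)d$ on the same graph, and $W$ restricts to $J_K$ on $\ker\Gamma$.

Consider the $R$-conditioned gain. The equation $\Gamma v=g$ can be solved by forward recursion from $x_0=0$ with $w=0$. The power bound of Lemma 3 gives $|v|\le R^{O(1)}|g|$, so $\Gamma\Gamma^\top\succeq R^{-O(1)}I$. On $\ker\Gamma$ we have $|v|^2\le R^{O(1)}\sum_{t<m}(|x_t|^2+|w_t|^2)$. Finally, $\|W\|\le R^{O(1)}$.

By item 1 of Lemma 3, (1) holds with $L=R^{O(1)}$. Theorem 1 finds $K\in\mathcal S$ with $J_K$ positive definite, and item 2 completes the proof. ∎

This yields a statement that does not mention Lyapunov matrices.

**Corollary 1.** Let the plant matrices have norm at most $R$, and let $\varepsilon\in(0,1]$ be rational. Suppose that there are stabilizing gains $K\in\mathcal S$ with

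$$\|K\|\le R,\qquad\|(sI-A_K)^{-1}\|_\infty\le R, \tag{5}$$

and let $\gamma^*$ be the infimum of $\|T_K\|_\infty$ over them. A stabilizing $K\in\mathcal S$ with $\|T_K\|_\infty<\gamma^*+\varepsilon$ can be computed in time $n^{\kappa^2(R/\varepsilon)^{O(1)}}$. The returned gain need not satisfy (5).

*Proof.* Take such a gain with $\|T_K\|_\infty<\gamma^*+\varepsilon/4$. Let $\gamma\le R^{O(1)}$ be a multiple of $\varepsilon/4$ in $[\gamma^*+3\varepsilon/4,\gamma^*+\varepsilon]$, and put $\gamma'=\gamma-\varepsilon/4$.

Append the columns $\mu I$ to $B_w$ and the rows $\mu I$ to $C_K$, with zero feedthrough. By (5), the closed-loop norm stays below $\gamma'$ for some $\mu=(\varepsilon/R)^{O(1)}$. The bounded real lemma and a Schur complement give $P\succ0$ with

$$\mathcal B_{\gamma'}(K,P)+\mathrm{blkdiag}\!\left(\tfrac{\mu^2}{\gamma'}(P^2+I),0,0\right)\prec0 .$$

Thus $\mathcal B_\gamma\preceq-\min(\mu^2/\gamma',\varepsilon/4)I$. Testing the first block on an eigenvector of $P$ with eigenvalue $\lambda$ gives $\lambda+\lambda^{-1}\le2\gamma'\|A_K\|/\mu^2$. So this solution is $(R/\varepsilon)^{O(1)}$-conditioned.

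Run Theorem 3 at the levels $\varepsilon/4,2\varepsilon/4,\dots$, and stop when the output has $J_K$ positive definite. ∎

**Remark 2.** Prescribing further zeros in $K$ only deletes coordinates of $\theta$. The results therefore also cover communication over any directed subgraph of $\mathcal G$, including fully decentralized control.

### C. Limits of tractability

**Theorem 4.** There are absolute constants $c_1$ and $R_0$ with the following property. In each setting below, it is NP-hard to distinguish the stated case from the case where Problem 2 is infeasible.

(a) Stabilization with $d=1$, on chordal graphs with cliques of size at most 9: Problem 1 has an $R$-conditioned solution with $\log R$ polynomial in the input length.

(b) Stabilization with $d=1$, on chordal graphs with cliques of size at most 5: Problem 2 has an $N^{c_1}$-conditioned solution.

(c) $H_\infty$ control with $d\le14$, on planar graphs of degree at most 9: Problem 1 has an $R_0$-conditioned solution.

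*Proof.* See the Appendix. ∎

Whether a rational gain solves Problem 2 can be checked in polynomial time by the Routh–Hurwitz and Hamiltonian tests. So, unless P = NP, part (a) rules out a version of Theorem 2 that is polynomial in $\log R$. Part (b) likewise rules out a version of Theorem 3 that is polynomial in $R$. By (a), any polynomial-time construction of an LMI that is feasible exactly when Problem 1 is would make semidefinite feasibility NP-hard.

**Corollary 2.** Assume P ≠ NP, and let $\mathcal C$ be a minor-closed class of graphs. For the $H_\infty$ version of either problem, the following are equivalent.

1. For all fixed $d$ and $R$, a polynomial-time algorithm solves every instance on a graph in $\mathcal C$ that has an $R$-conditioned solution.
2. $\mathcal C$ has bounded treewidth.

*Proof.* Theorems 2 and 3 show that 2 implies 1. A minor-closed class of unbounded treewidth contains all planar graphs [19], so the converse follows from Theorem 4(c). ∎

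### D. An interpretation of the results

When $P\in\mathcal S$, a part of the network affects the design of the remainder through one matrix $\Sigma_t$ of order $O(\kappa)$, together with an additive score. When $P$ is unrestricted, a small separator can carry many independent constraints, one per frequency. This is the mechanism behind Theorem 4(b).

Theorem 3 restores a finite description by giving each agent $m$ copies of its variables. This resembles the expansions of the inclusion principle [20] discussed in [1], with copies indexed by time instead of by cliques.

## V. Conclusion

For sparse plants with agents of bounded order on graphs of bounded treewidth, the design problem of [1] can be solved globally in time polynomial in the network size and the conditioning. The unrestricted problem is solvable in polynomial time at fixed conditioning, but is NP-hard at polynomial conditioning. Unless P = NP, sparse Lyapunov functions therefore give a real computational advantage. The exponents obtained here are large, and no claim of practical efficiency is made.

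## References

[1] Y. Watanabe, S. Fushimi, and K. Sakurama, "Convex reformulation of LMI-based distributed controller design with a class of non-block-diagonal Lyapunov functions," arXiv:2404.04576.

[2] T. Tanaka and C. Langbort, "The bounded real lemma for internally positive systems and H-infinity structured static state feedback," *IEEE Trans. Autom. Control*, 56(9), 2011.

[3] C. Lidström and A. Rantzer, "Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix," arXiv:1510.00070.

[4] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, 51(2), 2006.

[5] L. Furieri, Y. Zheng, A. Papachristodoulou, and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," arXiv:1906.06777.

[6] Y. Zheng, M. Kamgarpour, A. Sootla, and A. Papachristodoulou, "Distributed design for decentralized control using chordal decomposition and ADMM," arXiv:1709.00695.

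[7] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," arXiv:2612.42821.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

[9] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886.

[10] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

[11] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728.

[12] G. Fazelnia, R. Madani, A. Kalbat, and J. Lavaei, "Convex relaxation for optimal distributed control problems," *IEEE Trans. Autom. Control*, 62(1), 2017.

[13] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, 28(2), 2018.

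[14] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, 22(4), 1975.

[15] M. Fürer, C. Hoppen, and V. Trevisan, "Efficient diagonalization of symmetric matrices associated with graphs of small treewidth," *Proc. ICALP*, 2020.

[16] D. Aeyels and J. Peuteman, "A new asymptotic stability criterion for nonlinear time-variant differential equations," *IEEE Trans. Autom. Control*, 43(7), 1998.

[17] G. E. Dullerud and F. Paganini, *A Course in Robust Control Theory*, Springer, 2000.

[18] T. Korhonen, "A single-exponential time 2-approximation algorithm for treewidth," *Proc. FOCS*, 2021.

[19] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *J. Combin. Theory Ser. B*, 41(1), 1986.

[20] M. Ikeda, D. D. Šiljak, and D. E. White, "An inclusion principle for dynamic systems," *IEEE Trans. Autom. Control*, 29(3), 1984.

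[21] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, 23(4), 1994.

## Appendix

### A. A supporting result for Theorem 4

Consider the complex matrix

$$A_\delta=\begin{bmatrix}F&\delta U\\ \delta V&\mathrm i\Omega+\delta^2\Theta\end{bmatrix},$$

where $\Omega=\mathrm{diag}(\omega_a)$ and $\Theta=\mathrm{diag}(\vartheta_a)$ are real. Let $X$ have rows $X_a=V_a(\mathrm i\omega_aI-F)^{-1}$, where $V_a$ is row $a$ of $V$. Put

$$G=XU,\qquad g_a=\vartheta_a+\operatorname{Re}G_{aa}.$$

**Lemma 4.** Let $L\ge2$, and suppose that:

- $U,V,\Theta,X$ and all $(\mathrm i\omega_aI-F)^{-1}$ have norm at most $L$;
- each row and column of $G$ has at most $L$ nonzero entries;
- $|\omega_a-\omega_c|\ge1/L$ whenever $a\ne c$ and $G_{ac}\ne0$.

There is an absolute constant $c_0$ such that the following hold for $0<\delta\le L^{-c_0}$.

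1. Suppose that all $g_a\le-1/L$, that $L^{-1}I\preceq P_0\preceq LI$, and that $\mathrm{He}(P_0F)\preceq-I/L$. Then there is a Hermitian $Y$, vanishing wherever $G+G^*$ does, such that
$$P=\begin{bmatrix}\delta P_0&\delta X^*\\ \delta X&I+\delta^2Y\end{bmatrix}$$
satisfies $\frac{\delta}{2L}I\preceq P\preceq2I$ and $\mathrm{He}(PA_\delta)\preceq-\frac{\delta^2}{2L}I$.
2. If some $g_a\ge1/L$, then $\sigma_{\min}(\lambda I-A_\delta)\le L^{O(1)}\delta^3$ for some $\lambda$ with $\operatorname{Re}\lambda>0$.
3. If some $g_a\ge1/L$ and all frequencies are pairwise at least $1/L$ apart, then $A_\delta$ is not Hurwitz.

*Proof.* Here $O(\cdot)$ hides a fixed power of $L$. No bound on $\|F\|$ is used.

1) For the nonzero off-diagonal entries of $G+G^*$, set

$$Y_{ac}=\frac{(G+G^*)_{ac}}{\mathrm i(\omega_a-\omega_c)},$$

and set the other entries to zero. Then $Y=Y^*=O(1)$. We have $\mathrm i\Omega X-XF=V$ and

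$$G+G^*+2\Theta+\mathrm i(Y\Omega-\Omega Y)=2\,\mathrm{diag}(g_a).$$

Multiplication therefore gives

$$\mathrm{He}(PA_\delta)=\begin{bmatrix}\delta\,\mathrm{He}(P_0F)+O(\delta^2)&O(\delta^2)\\ O(\delta^2)&2\delta^2\mathrm{diag}(g_a)+O(\delta^4)\end{bmatrix}.$$

After congruence by $\mathrm{blkdiag}(\delta^{-1/2}I,\delta^{-1}I)$, all errors are $O(\delta^{1/2})$, and the matrix is at most $-I/(2L)$. Similarly, congruence by $\mathrm{blkdiag}(\delta^{-1/2}I,I)$ turns $P$ into $\mathrm{blkdiag}(P_0,I)+O(\delta^{1/2})$. The bounds follow.

2) Put $\lambda=\mathrm i\omega_a+\delta^2(\vartheta_a+G_{aa})$, so that $\operatorname{Re}\lambda\ge\delta^2/L$. Define a row $r$ by $r_c=G_{ac}/(\mathrm i(\omega_a-\omega_c))$ when $c\ne a$ and $G_{ac}\ne0$, and $r_c=0$ otherwise. Let $e_a$ be the $a$th unit vector. The row $(\delta X_a,\ e_a^\top+\delta^2r)$ has norm at least one. In its product with $\lambda I-A_\delta$, the terms of order up to $\delta^2$ cancel, leaving $O(\delta^3)$.

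3) The disk $|s-\lambda|\le\delta^2/(2L)$ lies in the open right half-plane. On it, $(sI-F)^{-1}=(\mathrm i\omega_aI-F)^{-1}+O(\delta^2)$. Eliminating the first block of $sI-A_\delta$ leaves

$$sI-\mathrm i\Omega-\delta^2\left(\Theta+V(sI-F)^{-1}U\right).$$

Its off-diagonal part is $O(\delta^2)$, and its principal submatrix without index $a$ has inverse $O(1)$. Eliminating that submatrix leaves a holomorphic scalar $s-\lambda+O(\delta^4)$. By Rouché's theorem, this scalar vanishes somewhere in the disk. ∎

### B. Proof of Theorem 4

**Encoding signs by real gains.** Consider inequalities $f_c(\sigma)\le0$ in $\sigma\in\{\pm1\}^\ell$. Each $f_c$ is affine with integer coefficients whose moduli sum to at most $Z\ge1$. Put $\tau=1/(8Z)$. For $k\in\mathbb R^\ell$, define

$$p_j=2\operatorname{Re}\frac1{k_j+\mathrm i},\qquad \sigma_j=\frac53\left(1+2\operatorname{Im}\frac1{k_j+\mathrm i}\right).$$

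Then $p_j^2+(3\sigma_j/5)^2=1$. Add the $2\ell$ *auxiliary* functions $\pm(p_j-4/5)$ to the list of the $f_c$.

The choices $k_j=2$ and $k_j=1/2$ both give $p_j=4/5$, with $\sigma_j=1$ and $\sigma_j=-1$ respectively. Conversely, suppose that every $f_c\le\tau$ at some real $k$. Then

$$\big||\sigma_j|-1\big|\le|\sigma_j^2-1|=\tfrac{25}9\left|p_j^2-\tfrac{16}{25}\right|\le5\tau .$$

At the sign vector of $\sigma$, each original $f_c$ is at most $\tau+5Z\tau<1$. It is an integer there, so it is nonpositive.

Write $f_c-\tau/2=\vartheta_c+\sum_j\operatorname{Re}\big(v_{cj}/(k_j+\mathrm i)\big)$, with $\vartheta_c\in\mathbb Q$, $v_{cj}\in\mathbb Q(\mathrm i)$, and $\sum_j|v_{cj}|\le4Z$. For rational $\omega_c\in[1,1+\tau/(16Z)]$, put

$$\hat g_c(k)=\vartheta_c+\sum_j\operatorname{Re}\frac{v_{cj}}{k_j+\mathrm i\omega_c}.$$

This differs from $f_c-\tau/2$ by at most $\tau/4$ for every real $k$. We obtain two cases.

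- **Yes:** if the inequalities are satisfiable, some $k\in\{1/2,2\}^\ell$ has all $\hat g_c\le-\tau/4$.
- **No:** otherwise, every $k\in\mathbb R^\ell$ has some $\hat g_c\ge\tau/4$.

**The plant for (a) and (c).** Take real states $\xi_j,\zeta_j$ and complex states $z_c$, each $z_c$ standing for two real states:

$$\dot\zeta_j=-\zeta_j,\qquad \dot\xi_j=u_j+\delta\!\!\sum_{c:\,v_{cj}\ne0}\!\!(z_c+\bar z_c),\qquad \dot z_c=(\mathrm i\omega_c+\delta^2\vartheta_c)z_c+\delta\sum_jv_{cj}\xi_j .$$

Each $\xi_j$ and each $\zeta_j$ is a separate agent. The agent $\zeta_j$ owns $u_j$, and its only neighbor is $\xi_j$. There are no other inputs. Thus the gains in $\mathcal S$ are exactly

$$u_j=-k_j\xi_j+k_j'\zeta_j .$$

The subspace $\zeta=0$ is invariant. On it, in the coordinates $(\xi,z,\bar z)$, the closed loop is $A_\delta$ with $F=-\mathrm{diag}(k)$ and frequencies $\pm\omega_c$. Both $z_c$ and $\bar z_c$ have $g=\hat g_c$. Moreover, $\|(\pm\mathrm i\omega_cI-F)^{-1}\|\le1$ for every real $k$. So Lemma 4 applies uniformly over all gains.

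In the Yes case, take $k'=0$ and $P_0=I$. The matrix $P$ of Lemma 4 couples an oscillator $z_c$ only to its own variables and to oscillators sharing a variable with it. Return to real coordinates, which acts on each pair $(z_c,\bar z_c)$ separately. Then take the real part and append an identity block for $\zeta$. This gives a real matrix with the same couplings and

$$\frac\delta{2L}I\preceq P\preceq4I,\qquad \mathrm{He}(PA_K)\preceq-\frac{\delta^2}{2L}I . \tag{6}$$

**Part (a).** Encode Partition by $\pm\sum_ja_j\sigma_j\le0$, and choose distinct, equally spaced $\omega_c$. Lemma 4 applies with $L=(\ell Z)^{O(1)}$, so $\delta$ can have polynomial bit length.

Make every real state an agent. For each $j$, form a clique from $\xi_j$, the four states of its two auxiliary oscillators, and the four states of the two Partition oscillators. Add the edges $\{\xi_j,\zeta_j\}$. The large cliques meet in one common clique, so the graph is chordal, with cliques of size at most 9.

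The plant and the matrix $P$ in (6) belong to $\mathcal S$, which settles the Yes case. In the No case, item 3 of Lemma 4 shows that no gain in $\mathcal S$ is stabilizing.

**Part (c).** Satisfiability is NP-complete for formulas with a planar variable–clause incidence graph, at most three literals per clause, and at most three occurrences per variable [21]. A clause with $r$ literals becomes $2-r-\sum(\pm\sigma_j)\le0$, so we may take $Z=4$.

Assign each variable to one clause containing it. A clause agent holds its own oscillator and the auxiliary oscillators of the variables assigned to it. This makes at most 14 real states. Take the incidence graph, join clauses that share a variable, and add the edges $\{\xi_j,\zeta_j\}$.

Any two of the at most three incidence edges at a variable are consecutive around it. Each new edge between clauses can therefore be drawn alongside them without crossings. The graph is planar and has degree at most 9. The plant and the matrix $P$ in (6) belong to $\mathcal S$.

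Each oscillator shares variables with at most 12 others. Using 13 equally spaced frequencies, give distinct frequencies to oscillators that share a variable. Then Lemma 4 applies with an absolute constant $L$.

Set $B_w=C=I$, $D=0$, $D_w=0$, and $\gamma=100L/\delta^2$. In the Yes case, (6) gives

$$\mathrm{He}(PA_K)+\gamma^{-1}(P^2+I)\preceq-\frac{\delta^2}{4L}I .$$

By a Schur complement, Problem 1 has an $R_0$-conditioned solution, with $R_0$ depending only on $L$ and $\delta$. In the No case, item 2 of Lemma 4 shows that every stabilizing gain in $\mathcal S$ has

$$\|T_K\|_\infty\ge\|(\lambda I-A_K)^{-1}\|\ge L^{-O(1)}\delta^{-3}.$$

This exceeds $\gamma$ when $\delta$ is a sufficiently small absolute constant.

**Part (b).** Encode an arbitrary 3SAT formula as in (c), with distinct, equally spaced $\omega_c$. Keep the agents $\zeta_j$ and their inputs. Route all constraints through two scalar states $\alpha_1,\alpha_2$, using a complex filter state $\psi_{cj}$ for each $v_{cj}\ne0$:

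$$\begin{aligned}
\dot\alpha_1&=-\alpha_1+\delta\textstyle\sum_c(z_c+\bar z_c),\\
\dot\xi_j&=u_j+\alpha_1,\\
\dot\psi_{cj}&=(\mathrm i\omega_c-\mu)\psi_{cj}+\mu v_{cj}\xi_j,\\
\dot\alpha_2&=-\alpha_2+\textstyle\sum_{c,j}(\psi_{cj}+\bar\psi_{cj}),\\
\dot z_c&=(\mathrm i\omega_c+\delta^2\vartheta_c)z_c+\delta(1+\mathrm i\omega_c)^2\alpha_2 .
\end{aligned}$$

Make every real state an agent. Take the cliques

$$\{\alpha_1,\alpha_2,\operatorname{Re}z_c,\operatorname{Im}z_c\},\qquad\{\alpha_1,\alpha_2,\xi_j,\operatorname{Re}\psi_{cj},\operatorname{Im}\psi_{cj}\},\qquad\{\xi_j,\zeta_j\}.$$

This graph is chordal, with cliques of size at most 5, and the plant belongs to $\mathcal S$.

On $\zeta=0$, the closed loop is again of the form $A_\delta$, where $F$ now acts on $(\alpha_1,\xi,(\psi,\bar\psi),\alpha_2)$. For both $z_c$ and $\bar z_c$,

$$g_c=\vartheta_c+\operatorname{Re}\sum_{c',j}\left[\frac{\mu v_{c'j}}{\mu+\mathrm i(\omega_c-\omega_{c'})}+\frac{\mu\bar v_{c'j}}{\mu+\mathrm i(\omega_c+\omega_{c'})}\right]\frac1{k_j+\mathrm i\omega_c}.$$

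The first fraction with $c'=c$ equals $v_{cj}$. All other terms total at most $\mu N^{O(1)}$, uniformly in $k$. Choose an inverse-polynomial $\mu\le1/2$ such that $|g_c-\hat g_c|\le\tau/8$.

The matrix $F$ is block lower triangular. Its four diagonal blocks are diagonal matrices, whose entries are at distance at least $\mu$ from every $\pm\mathrm i\omega_c$. Its off-diagonal part does not depend on $k$. A four-term Neumann series therefore bounds the resolvents in Lemma 4 by $N^{O(1)}$, for all real $k$.

For $k\in\{1/2,2\}^\ell$, the diagonal entries of $F$ have real parts at most $-\mu$. Let $P_0=\mathrm{blkdiag}(1,\epsilon I,\epsilon^2I,\epsilon^3)$. Similarity by $P_0^{1/2}$ multiplies the off-diagonal part of $F$ by $\sqrt\epsilon$. Thus $\mathrm{He}(P_0F)\preceq-\mu P_0$ for an inverse-polynomial $\epsilon$.

Lemma 4 now applies with $L=N^{O(1)}$ and an inverse-polynomial $\delta$. In the Yes case, item 1 gives (6), and hence an $N^{c_1}$-conditioned solution of Problem 2. In the No case, item 3 shows that no gain in $\mathcal S$ is stabilizing. ∎
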